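\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}

\title{Proximal Langevin Algorithm: \\ R\'enyi Convergence Under Isoperimetry and One-Sided Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a R\'enyi divergence guarantee for the Proximal Langevin Algorithm (PLA) when the target $\nu=e^{-f}$ on $\R^n$ satisfies a log-Sobolev inequality and $\nabla^2 f\succeq-\ell I$.
No uniform upper bound on the Hessian and no third derivative is needed: the bias is controlled by one exponential moment of the Hessian under $\nu$.
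For step size $\epsilon$, the result covers orders $q$ from $1$ (KL divergence) up to $1/(8\epsilon\ell)$, so every order when $f$ is convex.
For smooth strongly convex $f$ it includes $q=\infty$.
On isotropic Gaussians the bound is tight in $n$, $\epsilon$ and $q$ simultaneously, up to a logarithm.
We also locate the exact threshold on the order: for targets with bounded Hessian, the bias is always finite when $q<2/(\epsilon\ell)$, and it can be infinite when $q>2/(\epsilon\ell)$.
\end{abstract}

\section{Introduction}

Implicit methods are used in optimization and numerical analysis because large positive curvature does not destabilize them.
One would like a sampling guarantee that reflects this.
We prove such a guarantee for the {\em Proximal Langevin Algorithm (PLA)}~\cite{P16,B18}, which targets a distribution $\nu=e^{-f}$ on $\R^n$ through the iteration
\begin{align}\label{Eq:PLA}
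x_{k+1}=x_k-\epsilon\nabla f(x_{k+1})+\sqrt{2\epsilon}\,z_k,\qquad z_k\sim\N(0,I)\text{ independent}.
\end{align}
Evaluating the gradient at $x_k$ instead gives the Unadjusted Langevin Algorithm (ULA).

Our starting point is the main theorem of Wibisono~\cite{W19}.
Suppose $\nu$ satisfies the log-Sobolev inequality with constant $\alpha$ ($\alpha$-LSI) and is $(L,M)$-smooth, meaning that $\nabla f$ is $L$-Lipschitz and $\nabla^2f$ is $M$-Lipschitz in operator norm.
Then for $\epsilon\le\min\{\frac1{8L},\frac1M,\frac{3\alpha}{32L^2}\}$, the law $\rho_k$ of $x_k$ has KL divergence
\begin{align}\label{Eq:W19}
H_\nu(\rho_k)\le e^{-\alpha\epsilon k}H_\nu(\rho_0)+\frac{34\,\epsilon^2n(L^3+9n^2M^2)}{\alpha}.
\end{align}
For the stronger R\'enyi divergence $R_{q,\nu}$, the results of~\cite{W19} are conditional.
They assume isoperimetry of the biased limit $\nu_\epsilon$, and they contain the unknown bias $R_{2q-1,\nu}(\nu_\epsilon)$.
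Bounding this bias and weakening the smoothness assumptions are both posed there as open problems.

Our main result addresses both.
Assume only that $f\in C^2$ and $\nabla^2f\succeq mI$ for some $m\in\R$, and put $\ell=\max\{-m,0\}$.
We define the {\em defect} $D$, the {\em effective order} $\bar q$, and a factor $K$ by
\begin{align}\label{Eq:Defs}
D(x)=\big\|(I+\epsilon\nabla^2f(x))^{\frac12}-I\big\|_\HS^2,\qquad
\bar q=\Big(\frac1q+\frac{\epsilon m}2\Big)^{-1},\qquad
K=\frac\ell\alpha+\log\frac1{\alpha\epsilon}.
\end{align}
The {\em initial error} $E_0$ stands for $R_{\min\{q,2\},\nu}(\rho_0)$, or for $8(\alpha+\ell)\,\E_{x\sim\nu}\|x-x_0\|^2$ when $x_0$ is deterministic.

\begin{restatable*}{theorem}{ThmMain}\label{Thm:Main}
Let $\nu$ satisfy $\alpha$-LSI and $\nabla^2f\succeq mI$ with $m\le\alpha$.
Let $1\le q<\infty$ and $0<\epsilon\le\frac18\min\{\frac1{\alpha+\ell},\frac1{q\ell}\}$.
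Then along PLA, for every $k\ge\frac1{\alpha\epsilon}\log(10\bar q)$,
\begin{align}\label{Eq:Main}
R_{q,\nu}(\rho_k)\le5\bar q\,e^{-\alpha\epsilon k}E_0+\frac1{5q}\log\E_\nu\big[e^{500Kq\bar qD}\big].
\end{align}
In particular, if $\|\nabla^2f\|_\op\le L$, then the last term is at most $27K\bar q\,\epsilon^2nL^2$.
\end{restatable*}

The admissible step sizes do not involve $L$ or $M$, and the Hessian may be unbounded.
If it is of size $L$ only on average, in the sense that
\begin{align}\label{Eq:Avg}
\E_\nu\big[\exp\big(\|\nabla^2f\|_\HS^2/L^2\big)\big]\le e^n,
\end{align}
then PLA reaches $R_{q,\nu}(\rho_k)\le\delta$, for $\delta\le n/q$, within
\begin{align}\label{Eq:Comp}
k=\tilde O\left(\frac{L\sqrt{qn(\alpha+\ell)}}{\alpha^{3/2}\,\delta^{1/2}}+\frac{\alpha+q\ell}\alpha\right)
\end{align}
iterations.
When $m>0$, the effective order stays bounded as $q\to\infty$.
For smooth strongly convex $f$ we therefore obtain a pointwise bound $\rho_k\le e^\delta\nu$, which fails even for the exact Langevin dynamics (Example~\ref{Ex:Gauss}).

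\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{|l|l|c|c|}
\hline
{\bf Algorithm}&{\bf Assumptions}&{\bf Error}&{\bf Iterations to error $\delta$}\\\hline\hline
ULA~\cite{VW19,CELSZ}&$\alpha$-LSI, $\|\nabla^2f\|_\op\le L$&$R_{q,\nu}$&$\tilde O\big(\frac{qnL^2}{\alpha^2\delta}\big)$\\\hline
ULA~\cite{PW26}&$\alpha I\preceq\nabla^2f\preceq LI$&$\alpha W_2^2$&$\tilde O\big(\frac{n^{1/2}L}{\alpha\delta^{1/2}}\big)$\\\hline
PLA~\cite{W19}&$\alpha$-LSI, $(L,M)$-smooth&$H_\nu$&$\tilde O\big(\frac{n^{1/2}(L^{3/2}+nM)}{\alpha^{3/2}\delta^{1/2}}\big)$\\\hline
PLA (Corollary~\ref{Cor:Comp})&$\alpha$-LSI, $\nabla^2f\succeq-\ell I$, \eqref{Eq:Avg}&$R_{q,\nu}$&$\tilde O\big(\frac{L\sqrt{qn(\alpha+\ell)}}{\alpha^{3/2}\delta^{1/2}}\big)$\\\hline
PLA (Corollary~\ref{Cor:Infty})&$\alpha I\preceq\nabla^2f\preceq LI$&$R_{\infty,\nu}$&$\tilde O\big(\frac{nL^2}{\alpha^2\delta}\big)$\\\hline
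\end{tabular}
\caption{Guarantees for the explicit and implicit Euler schemes, for small $\delta$.}
\end{table}

Two further results concern smooth targets.
Theorem~\ref{Thm:Smooth} removes the factor $\log\frac1{\alpha\epsilon}$ under $(L,M)$-smoothness.
It strengthens~\eqref{Eq:W19}, up to absolute constants and a short burn-in, to a R\'enyi bound in which $M$ appears only inside a logarithm.
Theorem~\ref{Thm:Threshold} shows that $2/(\epsilon\ell)$ is exactly the order beyond which the bias of PLA can be infinite.
For ULA, a Gaussian target of curvature $L$ already has infinite bias at order $2/(\epsilon L)$~\cite{VW19}.
Thus the implicit step replaces the largest curvature by the negative curvature in this threshold.

Several works since~\cite{W19} are close to ours.
For the implicit scheme, Li, Liu and Wang~\cite{LLW25} bound the discretization error in KL divergence for one-sided Lipschitz drifts, using gradient estimates on the numerical density.
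Benko et al.~\cite{BCEM25} treat convex potentials of superquadratic growth with inexact proximal steps.
We know of no earlier unconditional R\'enyi guarantee of order $q>1$ for PLA beyond the Gaussian case.
For explicit schemes, Chewi et al.~\cite{CELSZ} prove R\'enyi bounds under isoperimetry, and Lytras and Sabanis~\cite{LS23} handle superlinear gradients in KL divergence by taming.
Pedrotti and Whalley~\cite{PW26} showed that ULA has Wasserstein bias $O(\epsilon\sqrt n)$ without third derivatives, for smooth strongly convex $f$.
When $\ell=0$, the rate~\eqref{Eq:Comp} matches theirs in a stronger divergence and under weaker assumptions.
For globally smooth targets, more elaborate algorithms need fewer queries than either Euler scheme~\cite{FYC23,CCLZ26,GYH26}.
Our claims concern PLA itself.

Our proof follows a test function backward in time and estimates its sup-convolution.
This is a dual counterpart of the shifted divergences of Feldman et al.~\cite{FMTT18} and the shifted composition method of Altschuler and Chewi~\cite{AC24}.
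LSI enters through the hypercontractivity theorem of Bobkov, Gentil and Ledoux~\cite{BGL01}; a varying R\'enyi order was also used for ULA in~\cite{CELSZ}.
The observation specific to PLA is that $(I+t\nabla f)_\#\nu$ evolves like a driftless diffusion with covariance $2(I+t\nabla^2f)$.
This identity is related to Fathi's Stein kernels for moment maps~\cite{F19}.
It shows that PLA errs only in the covariance of its noise, and that its noise is too large only in directions of negative curvature.

Section~\ref{Sec:PLA} derives the main result from three lemmas, and Section~\ref{Sec:Smooth} states the results for smooth targets.
Section~\ref{Sec:Review} collects the known facts we use.
The remaining proofs are in Sections~\ref{Sec:Proof1} and~\ref{Sec:Proof2}, and Section~\ref{Sec:Disc} lists open questions.

\section{Algorithm and main result}\label{Sec:PLA}

Throughout, $\nu=e^{-f}$ is a probability density with $f\in C^2(\R^n)$ and $\nabla^2f\succeq mI$, and $\ell=\max\{-m,0\}$.

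\subsection{Proximal Langevin Algorithm}

Let $\epsilon\ell<1$ and $T_t(x)=x+t\nabla f(x)$.
For $0\le t\le\epsilon$, this map is the gradient of a strongly convex $C^2$ function.
Hence it is a $C^1$ diffeomorphism of $\R^n$, and
\begin{align}\label{Eq:Expand}
\|T_\epsilon(x)-T_\epsilon(y)\|\ge(1-\epsilon\ell)\|x-y\|.
\end{align}
The inverse of $T_\epsilon$ is the proximal map of $\epsilon f$, and~\eqref{Eq:PLA} reads $x_{k+1}=T_\epsilon^{-1}(x_k+\sqrt{2\epsilon}z_k)$.

\subsection{R\'enyi divergence, log-Sobolev inequality, and the defect}

For $1<q<\infty$, let $R_{q,\nu}(\rho)=\frac1{q-1}\log\E_\nu[(\rho/\nu)^q]$.
At the endpoints, $R_{1,\nu}(\rho)=H_\nu(\rho)=\E_\rho\log\frac\rho\nu$, and $R_{\infty,\nu}(\rho)=\lim_{q\to\infty}R_{q,\nu}(\rho)=\log\operatorname{ess\,sup}\frac\rho\nu$.
These quantities are nondecreasing in $q$.

By $\alpha$-LSI we mean that $H_\nu(\rho)\le\frac1{2\alpha}\E_\rho\|\nabla\log\frac\rho\nu\|^2$ for all $\rho$.
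If $m>0$, then $m$-LSI holds by the Bakry--\'Emery criterion, so the convention $m\le\alpha$ costs nothing.

In terms of the eigenvalues $\lambda_i$ of $\nabla^2f$, the defect is $D=\sum_id(\epsilon\lambda_i)$, where
\begin{align}\label{Eq:d}
d(t)=(\sqrt{1+t}-1)^2=\frac{t^2}{(1+\sqrt{1+t})^2}\le\min\{0.27\,t^2,\ |t|\}\qquad\text{for }t\ge-\tfrac18.
\end{align}

\subsection{Main result: Convergence of R\'enyi divergence along PLA under LSI}

\ThmMain

The proof is in Section~\ref{Sec:MainProof}.
We first record two consequences.
The notation $\tilde O$ hides logarithmic factors in the parameters and in $E_0$.

\begin{corollary}\label{Cor:Comp}
Let $\nu$ satisfy $\alpha$-LSI, $\nabla^2f\succeq-\ell I$, and~\eqref{Eq:Avg}.
For $1\le q<\infty$ and $0<\delta\le n/q$, PLA with a suitable constant step size reaches $R_{q,\nu}(\rho_k)\le\delta$ in the number of iterations given in~\eqref{Eq:Comp}.
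\end{corollary}
\begin{proof}
Take $m=-\ell$, so that $\bar q\le\frac{16}{15}q$.
Choose the largest admissible $\epsilon$ with $135K\bar q\epsilon^2nL^2\le\delta$.
By~\eqref{Eq:d}, $500Kq\bar qD\le\frac{q\delta}n\|\nabla^2f\|_\HS^2/L^2$.
Since $\frac{q\delta}n\le1$, Jensen's inequality and~\eqref{Eq:Avg} bound the last term of~\eqref{Eq:Main} by $\delta/5$.
The first term is at most $4\delta/5$ after $\tilde O(\frac1{\alpha\epsilon})$ iterations.
\end{proof}

\begin{corollary}\label{Cor:Infty}
Let $\alpha I\preceq\nabla^2f\preceq LI$ and $0<\epsilon\le\frac1{8\alpha}$.
For $k\ge\frac1{\alpha\epsilon}\log\frac{20}{\alpha\epsilon}$,
\begin{align*}
R_{\infty,\nu}(\rho_k)\le\frac{10}{\alpha\epsilon}e^{-\alpha\epsilon k}E_0+\frac{54\,\epsilon nL^2}\alpha\log\frac1{\alpha\epsilon}.
\end{align*}
Thus for $\delta\le1$, PLA with a suitable step size reaches $\rho_k\le e^\delta\nu$ from any starting point in $\tilde O(\frac{nL^2}{\alpha^2\delta})$ iterations.
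\end{corollary}
\begin{proof}
Apply Theorem~\ref{Thm:Main} with $m=\alpha$, use $\bar q\le\frac2{\alpha\epsilon}$, and let $q\to\infty$.
\end{proof}

\begin{example}[Gaussian]\label{Ex:Gauss}
Let $\nu=\N(0,\frac1\alpha I)$, $m=\alpha$, and $\epsilon\le\frac1{8\alpha}$.
PLA converges to $\nu_\epsilon=\N(0,\frac1{\alpha(1+\alpha\epsilon/2)}I)$~\cite{W19}, and for all $1\le q\le\infty$,
\begin{align*}
R_{q,\nu}(\nu_\epsilon)=\frac n2\int_0^{\alpha\epsilon/2}\frac{t\,dt}{(1+t)(\frac1q+t)}\ge\frac1{17}\,\bar q\,\epsilon^2n\alpha^2.
\end{align*}
So the bias in Theorem~\ref{Thm:Main} is tight at every order, up to a factor $O(\log\frac1{\alpha\epsilon})$.
By comparison, the Langevin dynamics started at $x_0$ has law $\N(e^{-\alpha t}x_0,\frac{1-e^{-2\alpha t}}\alpha I)$, for which $R_{\infty,\nu}\ge\frac\alpha2\|x_0\|^2$ at all times.
\end{example}

\begin{example}[Double well]
Let $f(x)=\sum_i(x_i^2-1)^2+\mathrm{const}$.
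The Hessian is unbounded, so~\eqref{Eq:W19} does not apply.
Here $\ell=4$, and LSI holds with an absolute constant by bounded perturbation and tensorization.
Condition~\eqref{Eq:Avg} factorizes over the coordinates and holds with an absolute constant $L$.
Corollary~\ref{Cor:Comp} gives $\tilde O(\sqrt{qn/\delta})$ iterations.
\end{example}

\subsection{Analysis of one step of PLA}

A {\em test function} is a bounded Lipschitz function $u\colon\R^n\to\R$.
One step of PLA maps it to the test function
\begin{align*}
u^+(x)=\log\E\big[e^{u(x_1)}\mid x_0=x\big].
\end{align*}
For an {\em exponent} $r>0$ and a {\em width} $\tau>0$, define
\begin{align*}
u^\tau(y)=\sup_{x\in\R^n}\Big\{u(x)-\frac{\|x-y\|^2}{2\tau}\Big\},\qquad
F(u;r,\tau)=\frac1r\log\E_\nu\big[e^{ru^\tau}\big],
\end{align*}
and set $u^0=u$.
The quantity $F$ is nondecreasing in $r$ and in $\tau$.
So an upper bound on $F$ remains valid when we lower either parameter, and we use this freely.
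We write
\begin{align*}
c=1+\frac{\epsilon m}2,\qquad g(r)=cr-1.
\end{align*}

The first lemma says that a step of PLA adds about $2\epsilon g(r)$ to the width.
Part (b) is needed only for Theorem~\ref{Thm:Smooth}.

\begin{lemma}\label{Lem:Step}
Let $1<r'<r$, $\zeta=\frac1{r'}-\frac1r$, $\tau>0$, and $\sigma=(1-\epsilon\ell)^2\tau$.
For every test function $u$,
\begin{align}\label{Eq:Step}
F(u^+;r',\tau')\le F(u;r,\tau)+\zeta\log\E_\nu\big[e^{W/\zeta}\big]
\end{align}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] $1-\frac1{r'}\ge\epsilon\ell$, with $\tau'=\sigma+2\epsilon g(r')$ and $W=\epsilon D/\sigma$.
\item[(b)] $\nu$ is $(L,M)$-smooth and $\epsilon L\le\frac1{16}$, with $\tau'=\sigma+\epsilon(r'-1)$ and $W=\frac{3\epsilon^3}{2(r'-1)}(n^2M^2+L^2\|\nabla f\|^2)$.
\end{enumerate}
\end{lemma}

The error in (a) blows up as $\tau\to0$.
The second lemma creates a positive width from zero.
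For $s>1$ and $t>-\frac1s$, let $\psi_s(t)=\log(1+t)-\frac1s\log(1+st)$.
We apply $\psi_s$ to a symmetric matrix through its eigenvalues.

\begin{lemma}\label{Lem:First}
Let $r,s>1$ with $\frac1r+\frac1s=1$.
Let $b>\frac12$ satisfy $b>\frac1r$ and $\frac{b(1+\epsilon m)}{2b-1}>\frac1r$.
Put
\begin{align*}
A(x)=\frac b{2b-1}\big(I+\epsilon\nabla^2f(x)\big),\qquad J(x)=\frac n2\psi_s(b-1)+\Tr\psi_s(A(x)-I).
\end{align*}
Then every test function $u$ satisfies $F\big(u^+;r,\epsilon(r-\frac1b)\big)\le\frac1r\log\E_\nu[e^{r(u+J)}]$.
\end{lemma}

The third lemma trades width for exponent.
It is the only place where LSI is used.

\begin{lemma}\label{Lem:LSI}
If $\nu$ satisfies $\alpha$-LSI, then $F(u;r+\alpha\eta,\tau-\eta)\le F(u;r,\tau)$ for every test function $u$, $r>0$, and $0<\eta\le\tau$.
\end{lemma}

The three lemmas are proved in Section~\ref{Sec:Proof1}.

\subsection{Proof of Theorem~\ref{Thm:Main}}\label{Sec:MainProof}

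\begin{proof}
The last claim of the theorem follows from~\eqref{Eq:d}, so we prove~\eqref{Eq:Main}.
First let $q>1$ and $p=\frac q{q-1}$.
Fix any $\theta\ge450Kq\bar q$ for which $\bar D:=\frac1\theta\log\E_\nu[e^{\theta D}]$ is finite.
Fix a test function $u_0$, and let $u_{k+1}=u_k^+$.
Then $\E_{\rho_k}[e^{u_0}]=\E_{\rho_0}[e^{u_k}]$.
We will construct $r_k,\tau_k,w_k$, not depending on $u_0$, such that for all $k\ge1$,
\begin{align}\label{Eq:Induct}
F(u_k;r_k,\tau_k)\le F(u_0;p,0)+\bar D\sum_{j<k}w_j.
\end{align}
We use Lemma~\ref{Lem:Step}(a) with $\zeta=w/\theta$ for some $w\ge\epsilon/\sigma$.
Its error term is then at most $w\bar D$.

\medskip\noindent{\em Step 0: Parameters.}
Let $N=\lceil\frac1{8\epsilon(\alpha+\ell)}\rceil$.
The conditions on $\epsilon$ give
\begin{align}\label{Eq:Params}
\tfrac18\le N\epsilon(\alpha+\ell)\le\tfrac14,\qquad
\tfrac{15}{16}\le c\le\tfrac{17}{16},\qquad
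\tfrac{16}{17}\le\bar q\le\tfrac{16}{15}q,\qquad
K\ge\max\big\{2,\,1+\tfrac\ell\alpha,\,1+\log N\big\}.
\end{align}
Define $r_*$ by $\frac1{r_*}=\frac1p+\frac1{2pq}$, and let $g_*=g(r_*)$.
Note that $r_*\ge\frac23p$ and $c-\frac1p=\frac1{\bar q}$.
Hence for all $r\ge r_*$,
\begin{align}\label{Eq:rstar}
1-\frac1r\ge\frac1{2q}>\epsilon\ell,\qquad
\frac{g(r)}r\ge\frac1{\bar q}-\frac1{2q}\ge\frac7{15\bar q},\qquad
g_*\ge\frac{0.3\,p}{\bar q}.
\end{align}

\medskip\noindent{\em Step 1: The case $k=1$.}
Let $\frac1{r_1}=\frac1p+\frac1{4pq}$.
Then $r_1\ge\frac45p$, and its conjugate exponent $s$ satisfies $r_1(s-1)=s\le\frac43q$.
We apply Lemma~\ref{Lem:First} with $r=r_1$ and $b=\max\{c,1\}$.
Its hypotheses hold by~\eqref{Eq:rstar}.
The resulting width is $\epsilon(br_1-1)/b\ge\tau_1:=\epsilon g_*/2$.

We claim that $r_1J\le10\bar qD$.
We have $\psi_s(0)=d(0)=0$ and
\begin{align*}
\psi_s'(t)=\frac{s-1}{1+st}\Big(1+\frac1{\sqrt{1+t}}\Big)d'(t).
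\end{align*}
For $t\ge-\epsilon\ell$ we have $st\ge-\frac16$ and $t\ge-\frac18$, so the coefficient of $d'(t)$ lies in $[0,\frac52(s-1)]$.
Since $d'(t)$ has the sign of $t$, this gives $r_1\psi_s(t)\le\frac{10}3q\,d(t)$.
If $m\le0$, then $b=1$ and $q\le\bar q$, and the claim follows.

If $m>0$, then for $t\ge\epsilon m$ the inequality $\log(1+st)\ge\log(1+t)$ also gives
\begin{align*}
r_1\psi_s(t)\le\log(1+t)\le2(\sqrt{1+t}-1)\le\frac{2\,d(t)}{\sqrt{1+\epsilon m}-1}\le\frac{5\,d(t)}{\epsilon m}.
\end{align*}
Therefore $r_1\psi_s(t)\le\frac{10}3\min\{q,\frac2{\epsilon m}\}\,d(t)\le\frac{20}3\bar q\,d(t)$ for such $t$.
Both $b-1$ and the $i$-th eigenvalue of $A-I$ lie in $[0,\epsilon\lambda_i]$, where $\psi_s$ is increasing.
So $J\le\frac32\sum_i\psi_s(\epsilon\lambda_i)$, and the claim follows again.

Thus $J\le w_0D$ with $w_0=13\bar q/p$.
Since $\frac1p+\frac{w_0}\theta\le\frac1{r_1}$, H\"older's inequality gives~\eqref{Eq:Induct} for $k=1$.

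\medskip\noindent{\em Step 2: Growing the width.}
For $1\le k<N$, let
\begin{align*}
\tau_{k+1}=\frac{(k+1)\epsilon g_*}2,\qquad
w_k=\frac8{3kg_*}\le\frac{9\bar q}{kp},\qquad
\frac1{r_{k+1}}=\frac1{r_k}+\frac{w_k}\theta.
\end{align*}
Then $\sum_{k=1}^{N-1}w_k\le9K\bar q/p\le\frac\theta{50pq}$, so all these exponents are at least $r_*$.
Also $w_k\ge\frac\epsilon{(1-\epsilon\ell)^2\tau_k}$.
Lemma~\ref{Lem:Step}(a) produces a width of at least
\begin{align*}
(1-2\epsilon\ell)\tau_k+2\epsilon g_*=\tau_k+(2-k\epsilon\ell)\epsilon g_*\ge\tau_{k+1}.
\end{align*}
This proves~\eqref{Eq:Induct} for $k\le N$.
We now lower $r_N$ to $r_*$.

\medskip\noindent{\em Step 3: Growing the exponent.}
For $k\ge N$, let
\begin{align*}
g_k=g_*e^{\alpha\epsilon(k-N)},\qquad r_k=\frac{1+g_k}c,\qquad\tau_k=\frac{N\epsilon g_k}2,\qquad w_k=\frac8{3Ng_k}.
\end{align*}
Assume~\eqref{Eq:Induct} holds at $k$.
Apply Lemma~\ref{Lem:Step}(a) with $\frac1{r'}=\frac1{r_k}+\frac{w_k}\theta$.
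This is allowed because $w_k\ge\frac\epsilon{(1-\epsilon\ell)^2\tau_k}$ and $1-\frac1{r'}\ge\frac1{2q}-\frac1{50q}\ge\epsilon\ell$.
By~\eqref{Eq:Params} and~\eqref{Eq:rstar}, and since $\frac1N\le8K\alpha\epsilon$,
\begin{align*}
\frac{g_k-g(r')}{g_k}\le\frac{c\,r_k^2w_k}{\theta g_k}=\frac{8c}{3N\theta}\Big(\frac{r_k}{g_k}\Big)^2
\le\frac83\cdot\frac{17}{16}\cdot\frac{8K\alpha\epsilon}{450Kq\bar q}\cdot\Big(\frac{15\bar q}7\Big)^2\le\frac{\alpha\epsilon}4.
\end{align*}
The new width is therefore at least $\tau_k+(\frac{31}{16}-N\epsilon\ell)\epsilon g_k$.

Next apply Lemma~\ref{Lem:LSI} with $\eta=\frac32\epsilon g_k$.
The remaining width is at least
\begin{align*}
\tau_k+\big(\tfrac7{16}-N\epsilon\ell\big)\epsilon g_k\ge\tau_k+N\alpha\epsilon^2g_k=(1+2\alpha\epsilon)\tau_k\ge\tau_{k+1}.
\end{align*}
The new exponent $r''=r'+\alpha\eta$ satisfies $g(r'')\ge(1-\frac14\alpha\epsilon+\frac{45}{32}\alpha\epsilon)g_k\ge g_{k+1}$.
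In both places we used $e^x\le1+\frac98x$ on $[0,\frac18]$.
So~\eqref{Eq:Induct} holds at $k+1$.

Since $1-e^{-\alpha\epsilon}\ge\frac{15}{16}\alpha\epsilon$,
\begin{align}\label{Eq:Tail}
\sum_{k\ge N}w_k\le\frac{9\bar q}{pN(1-e^{-\alpha\epsilon})}\le\frac{77\bar q}p\Big(1+\frac\ell\alpha\Big).
\end{align}
Adding the three contributions gives $p\sum_{k\ge0}w_k\le(13+9K+77K)\bar q\le100K\bar q$.

\medskip\noindent{\em Step 4: Duality.}
Let $k\ge N$.
By~\eqref{Eq:Params} and~\eqref{Eq:rstar}, $p/g_k\le4.3\,\bar qe^{-\alpha\epsilon k}$.
Hence
\begin{align}\label{Eq:Decay}
\frac p{r_k}\le5\bar qe^{-\alpha\epsilon k},\qquad\frac p{2\tau_k}\le8(\alpha+\ell)\cdot5\bar qe^{-\alpha\epsilon k}.
\end{align}
The condition $k\ge\frac1{\alpha\epsilon}\log(10\bar q)$ implies $k\ge N$ and $r_k\ge2p$.
So the conjugate exponent of $r_k$ is at most $\min\{q,2\}$, and H\"older's inequality gives
\begin{align*}
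\log\E_{\rho_k}[e^{u_0}]=\log\E_{\rho_0}[e^{u_k}]\le\frac1{r_k}R_{\min\{q,2\},\nu}(\rho_0)+F(u_k;r_k,\tau_k).
\end{align*}
For deterministic $x_0$, we instead average $u_k(x_0)\le u_k^{\tau_k}(y)+\frac{\|y-x_0\|^2}{2\tau_k}$ over $y\sim\nu$.
By Jensen's inequality,
\begin{align*}
\log\E_{\rho_k}[e^{u_0}]\le\frac1{2\tau_k}\E_{y\sim\nu}\|y-x_0\|^2+F(u_k;r_k,\tau_k).
\end{align*}
In either case we insert~\eqref{Eq:Induct} and~\eqref{Eq:Decay}, and take the supremum over $u_0$ using~\eqref{Eq:RenyiDual} below:
\begin{align}\label{Eq:Final}
R_{q,\nu}(\rho_k)\le5\bar qe^{-\alpha\epsilon k}E_0+100K\bar q\bar D.
\end{align}
The choice $\theta=500Kq\bar q$ gives~\eqref{Eq:Main}.
If $\bar D=\infty$ for this choice, there is nothing to prove.

\medskip\noindent{\em Step 5: The case $q=1$.}
Keep $q>1$ and $k\ge N$ for the moment.
Jensen's inequality and~\eqref{Eq:DV} below give
\begin{align*}
\E_{\rho_k}[pu_0]\le p\,\E_{\rho_0}[u_k]\le\frac p{r_k}H_\nu(\rho_0)+pF(u_k;r_k,\tau_k).
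\end{align*}
We use~\eqref{Eq:Induct} and take the supremum over $u_0$ to get
$H_\nu(\rho_k)\le5\bar qe^{-\alpha\epsilon k}H_\nu(\rho_0)+100K\bar q\bar D$.
For deterministic $x_0$, we use $H_\nu\le R_{q,\nu}$ and~\eqref{Eq:Final}, which in that case required only $k\ge N$.
Now fix $\theta$ to be the value of $500Kq\bar q$ at $q=1$.
Since $\epsilon\ell<\frac18$, the conditions $q\epsilon\ell\le\frac18$ and $\theta\ge450Kq\bar q$ hold for all $q$ close to $1$.
Letting $q\downarrow1$ completes the proof.
\end{proof}

\section{Convergence for smooth targets}\label{Sec:Smooth}

\subsection{Bias of order $\epsilon^2$ under third-order smoothness}

Under the hypotheses of~\eqref{Eq:W19}, the logarithm in $K$ can be replaced by one that does not depend on $\epsilon$.

\begin{theorem}\label{Thm:Smooth}
Let $\nu$ satisfy $\alpha$-LSI and be $(L,M)$-smooth, with $\nabla^2f\succeq-\ell I$ for some $0\le\ell\le L$.
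Let $1\le q<\infty$ and $0<\epsilon\le\frac1{16qL}$.
Then along PLA, for every $k\ge\frac1{\alpha\epsilon}\log(11q)$,
\begin{align*}
R_{q,\nu}(\rho_k)\le6q\,e^{-\alpha\epsilon k}E_0+40\,q\,\epsilon^2nL^2\Big(1+\frac\ell\alpha+\log\frac{L^3+nM^2}{\alpha L^2}\Big).
\end{align*}
\end{theorem}

At $q=1$, even the crude estimate $1+\log x\le x$ bounds the last term by $40\epsilon^2n(2L^3+nM^2)/\alpha$.
So for $k\ge\frac3{\alpha\epsilon}$, Theorem~\ref{Thm:Smooth} contains~\eqref{Eq:W19} up to absolute constants in the bound and in the step size.

\subsection{The threshold on the R\'enyi order}

The restriction $q\epsilon\ell=O(1)$ in Theorem~\ref{Thm:Main} is necessary.
For finiteness of the bias we can determine the constant.

\begin{theorem}\label{Thm:Threshold}
Let $\epsilon>0$ and $\ell\ge0$ with $\epsilon\ell<1$, and let $1<q<\infty$.
\begin{enumerate}
\item[(a)] Suppose $q\epsilon\ell<2$.
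If $\nu$ satisfies LSI and $-\ell I\preceq\nabla^2f\preceq LI$ for some $L<\infty$, then there are $\gamma\in(0,1)$ and $C<\infty$ such that $R_{q,\nu}(\rho_k)\le\gamma^kR_{q,\nu}(\rho_0)+C$ for all $\rho_0$ and $k$.
\item[(b)] Suppose $q\epsilon\ell>2$.
There is a distribution $\nu=e^{-f}$ on $\R$ satisfying LSI, with $f''\ge-\ell$ and with $f'',f'''$ bounded, such that $R_{q,\nu}(\rho_k)=\infty$ for every $\rho_0$ and every $k\ge1$.
\end{enumerate}
\end{theorem}

Part (a) requires no relation between $\epsilon$ and $L$.
Part (b) applies in particular when $\rho_0$ is stationary for PLA.

\section{A review on duality and hypercontractivity}\label{Sec:Review}

\paragraph{Variational formulas.}
For conjugate exponents $p,q\in(1,\infty)$, the duality between $L^p(\nu)$ and $L^q(\nu)$ says
\begin{align}\label{Eq:RenyiDual}
\frac1pR_{q,\nu}(\rho)=\sup_u\Big\{\log\E_\rho[e^u]-\frac1p\log\E_\nu[e^{pu}]\Big\}.
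\end{align}
The Donsker--Varadhan formula says
\begin{align}\label{Eq:DV}
H_\nu(\rho)=\sup_u\big\{\E_\rho[u]-\log\E_\nu[e^u]\big\}.
\end{align}
The suprema are over bounded measurable $u$.
They may be restricted to test functions, by bounded approximation $(\rho+\nu)$-almost everywhere.
By monotone convergence, $\E_\rho[u]\le H_\nu(\rho)+\log\E_\nu[e^u]$ also holds for every measurable $u\ge0$.

\paragraph{Hypercontractivity.}
Let $Q_\eta v(x)=\inf_y\{v(y)+\frac{\|x-y\|^2}{2\eta}\}$.
If $\nu$ satisfies $\alpha$-LSI, then by~\cite[Theorem~2.1]{BGL01}, for bounded measurable $v$ and $r,\eta>0$,
\begin{align}\label{Eq:BGL}
\|e^{Q_\eta v}\|_{L^{r+\alpha\eta}(\nu)}\le\|e^v\|_{L^r(\nu)}.
\end{align}

\paragraph{Pr\'ekopa--Leindler inequality.}
Let $r,s>1$ be conjugate.
If measurable functions on $\R^n$ satisfy $\frac1sV_1(\xi)+\frac1rV_2(x)\ge V_3(\frac\xi s+\frac xr)$ for all $\xi,x$, then
$(\int e^{-V_1})^{1/s}(\int e^{-V_2})^{1/r}\le\int e^{-V_3}$.

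\paragraph{Semiconvex functions.}
Suppose $\Phi+\frac C2\|\cdot\|^2$ is convex.
By Alexandrov's theorem, $\Phi$ has a second-order Taylor expansion almost everywhere.
The matrix $\nabla^2\Phi$ in that expansion is the density of the absolutely continuous part of the distributional Hessian~\cite[Chapter~6]{EG15}.
Consequently, standard mollifications $\Phi_i$ satisfy $\nabla^2\Phi_i\succeq-CI$, and $\nabla\Phi_i\to\nabla\Phi$, $\nabla^2\Phi_i\to\nabla^2\Phi$ almost everywhere.

\paragraph{Integration by parts.}
Suppose $\E_\nu\|\nabla^2f\|_\op<\infty$.
For a smooth cutoff $0\le\chi\le1$ we have $\E_\nu[\chi^2\|\nabla f\|^2]=\E_\nu[\chi^2\Delta f+2\chi\langle\nabla\chi,\nabla f\rangle]$.
This gives $\E_\nu[\chi^2\|\nabla f\|^2]\le2\E_\nu|\Delta f|+4\E_\nu\|\nabla\chi\|^2$, so $\nabla f\in L^2(\nu)$.
Using cutoffs again, every bounded, locally Lipschitz vector field $v$ with $\nabla\cdot v\in L^1(\nu)$ satisfies
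\begin{align}\label{Eq:IBP}
\E_\nu\langle v,\nabla f\rangle=\E_\nu[\nabla\cdot v].
\end{align}

\section{Proofs for Section~\ref{Sec:PLA}}\label{Sec:Proof1}

\subsection{Proof of Lemma~\ref{Lem:Step}}

\begin{proof}
We may assume the right side of~\eqref{Eq:Step} is finite.
In case (a) this gives $\E_\nu D<\infty$, and hence $\E_\nu\|\nabla^2f\|_\op<\infty$.
In case (b) the Hessian is bounded.
So~\eqref{Eq:IBP} is available in both cases.

\medskip\noindent{\em Interpolation.}
Let $\tau(t)$ be a smooth nonincreasing function on $[0,\epsilon]$ with $\tau(\epsilon)=\sigma$ and $\tau(0)=\tau'$, to be chosen below.
With $z\sim\N(0,I)$, define
\begin{align*}
u_t(x)=\log\E\big[e^{u\circ T_\epsilon^{-1}(x+\sqrt{2(\epsilon-t)}\,z)}\big],\qquad
h_t=(u_t)^{\tau(t)},\qquad
\frac1{r_t}=\frac1{r'}-\frac{\zeta t}\epsilon,
\end{align*}
and
\begin{align*}
\mathcal F(t)=\frac1{r_t}\log\E_\nu\big[e^{r_th_t\circ T_t}\big].
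\end{align*}
Then $\mathcal F(0)=F(u^+;r',\tau')$.
By~\eqref{Eq:Expand},
\begin{align*}
h_\epsilon(T_\epsilon(y))=\sup_x\Big\{u(x)-\frac{\|T_\epsilon(x)-T_\epsilon(y)\|^2}{2\sigma}\Big\}\le u^\tau(y),
\end{align*}
so $\mathcal F(\epsilon)\le F(u;r,\tau)$.

The functions $u_t$ are uniformly bounded, uniformly Lipschitz, and continuous in $t$ in the sup norm.
On each strip $[0,t_1]\times\R^n$ with $t_1<\epsilon$ they are smooth with bounded derivatives, and
\begin{align}\label{Eq:HJB}
\partial_tu_t=-\Delta u_t-\|\nabla u_t\|^2.
\end{align}
The supremum defining $h_t(y)$ is attained within a bounded distance of $y$.
Hence $h$ is bounded and continuous on $[0,\epsilon]\times\R^n$, and Lipschitz on each such strip.
Each $h_t$ is semiconvex.

The map $(t,y)\mapsto(t,T_t(y))$ is a $C^1$ diffeomorphism, and $\nabla f\in L^1(\nu)$.
It follows that $\mathcal F$ is continuous on $[0,\epsilon]$ and locally Lipschitz on $[0,\epsilon)$.
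Let $\mu_t$ be the probability density proportional to $e^{r_th_t\circ T_t}\nu$.
For almost every $t$,
\begin{align}\label{Eq:Fprime}
\mathcal F'(t)=\frac\zeta\epsilon H_\nu(\mu_t)+\E_{\mu_t}\big[\partial_th+\langle\nabla h,\nabla f\rangle\big].
\end{align}
In expectations over $y$, derivatives of $h$ are evaluated at $(t,T_t(y))$ and derivatives of $f$ at $y$.
It suffices to show
\begin{align}\label{Eq:Goal}
\E_{\mu_t}\big[\partial_th+\langle\nabla h,\nabla f\rangle\big]\ge-\frac1\epsilon\E_{\mu_t}[W].
\end{align}
Indeed,~\eqref{Eq:Fprime} and~\eqref{Eq:DV} then give $\mathcal F'(t)\ge-\frac\zeta\epsilon\log\E_\nu[e^{W/\zeta}]$, and we integrate over $[0,\epsilon]$.

\medskip\noindent{\em A pointwise inequality.}
The following computation is familiar from the theory of viscosity solutions~\cite{CIL92}.
Consider a point $(t,y)$ where $h$ is differentiable and $h_t$ has a second-order expansion.
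Let $x$ attain the supremum in $h_t(y)$.
The first-order conditions give
\begin{align*}
\nabla h_t(y)=\frac{x-y}{\tau(t)}=\nabla u_t(x),\qquad
\partial_th_t(y)=\partial_tu_t(x)+\frac{\dot\tau(t)}2\|\nabla h_t(y)\|^2.
\end{align*}
For any symmetric matrix $B$ and all $\xi\in\R^n$,
\begin{align*}
h_t(y+B\xi)\ge u_t(x+\xi)-\frac{\|x-y+(I-B)\xi\|^2}{2\tau(t)},
\end{align*}
with equality at $\xi=0$.
Comparing traces of the Hessians at $\xi=0$ gives $\Tr(B^2\nabla^2h_t(y))\ge\Delta u_t(x)-\|I-B\|_\HS^2/\tau(t)$.
Together with~\eqref{Eq:HJB} and $\tau(t)\ge\sigma$, this shows that at $(t,y)$, simultaneously for all symmetric $B$,
\begin{align}\label{Eq:Pointwise}
\partial_th+\Tr(B^2\nabla^2h)\ge-\Big(1-\frac{\dot\tau}2\Big)\|\nabla h\|^2-\frac{\|I-B\|_\HS^2}\sigma.
\end{align}

\medskip\noindent{\em Case (a).}
Let $G=I+t\nabla^2f$ be the Jacobian of $T_t$.
For smooth $\Phi$ with bounded first and second derivatives,~\eqref{Eq:IBP} with $v=(\nabla\Phi)\circ T_t$ gives
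\begin{align}\label{Eq:Stein}
\E_\nu\big\langle(\nabla\Phi)\circ T_t,\nabla f\big\rangle=\E_\nu\Tr\big(G\,(\nabla^2\Phi)\circ T_t\big).
\end{align}
Apply this to mollifications of the Lipschitz semiconvex function $\Phi=e^{r_th_t}$.
The left side converges by dominated convergence.
On the right, $G\succ0$, so the integrands are bounded below by $-C\Tr G\in L^1(\nu)$ and Fatou's lemma applies.
Dividing by $r_t\E_\nu[\Phi\circ T_t]$, we obtain
\begin{align}\label{Eq:Steinh}
\E_{\mu_t}\langle\nabla h,\nabla f\rangle\ge\E_{\mu_t}\big[\Tr(G\nabla^2h)+r_t\langle\nabla h,G\nabla h\rangle\big].
\end{align}
Choose $\dot\tau(t)=-2(r'(1+tm)-1)$.
This is nonpositive by hypothesis, and it gives $\tau(0)=\sigma+2\epsilon g(r')$.
Moreover $r_tG\succeq r'(1+tm)I=(1-\frac{\dot\tau}2)I$.
We combine~\eqref{Eq:Steinh} with~\eqref{Eq:Pointwise} at the point $T_t(y)$, taking $B=G(y)^{1/2}$:
\begin{align*}
\E_{\mu_t}\big[\partial_th+\langle\nabla h,\nabla f\rangle\big]\ge-\frac1\sigma\E_{\mu_t}\|I-G^{1/2}\|_\HS^2\ge-\frac1\sigma\E_{\mu_t}[D].
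\end{align*}
The last step uses $d(t\lambda_i)\le d(\epsilon\lambda_i)$.
This is~\eqref{Eq:Goal}.

\medskip\noindent{\em Case (b).}
Now $G^{-1}$ is Lipschitz, $\|G^{-1}\|_\op\le\frac{16}{15}$, and $\partial_jG^{-1}=-tG^{-1}(\partial_j\nabla^2f)G^{-1}$ almost everywhere.
Let $\omega=\sum_j(\partial_jG^{-1})e_j+(I-G^{-1})\nabla f$.
Then
\begin{align*}
\|\omega\|^2\le\Big(\big(\tfrac{16}{15}\big)^2\epsilon nM+\tfrac{16}{15}\epsilon L\|\nabla f\|\Big)^2\le3\epsilon^2\big(n^2M^2+L^2\|\nabla f\|^2\big).
\end{align*}
Applying~\eqref{Eq:IBP} to $v=G^{-1}((\nabla\Phi)\circ T_t)$ replaces~\eqref{Eq:Stein} with
\begin{align*}
\E_\nu\big\langle(\nabla\Phi)\circ T_t,\nabla f\big\rangle=\E_\nu\big[(\Delta\Phi)\circ T_t+\langle\omega,(\nabla\Phi)\circ T_t\rangle\big].
\end{align*}
The same limiting argument gives $\E_{\mu_t}\langle\nabla h,\nabla f\rangle\ge\E_{\mu_t}[\Delta h+r_t\|\nabla h\|^2+\langle\omega,\nabla h\rangle]$.
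Choose $\dot\tau=-(r'-1)$, and use~\eqref{Eq:Pointwise} with $B=I$:
\begin{align*}
\E_{\mu_t}\big[\partial_th+\langle\nabla h,\nabla f\rangle\big]\ge\E_{\mu_t}\Big[\frac{r'-1}2\|\nabla h\|^2+\langle\omega,\nabla h\rangle\Big]\ge-\frac{\E_{\mu_t}\|\omega\|^2}{2(r'-1)}.
\end{align*}
This implies~\eqref{Eq:Goal}.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:First}}

We compare a step of PLA with a step of the proximal sampler~\cite{LST21,CCSW22}, which preserves $\nu$.
The proximal sampler draws from a strongly logconcave distribution $e^{-U}$, whereas PLA sets $\nabla U$ equal to a Gaussian vector.
The following lemma compares these two operations.

\begin{lemma}\label{Lem:PL}
Let $r,s>1$ be conjugate, and let $\beta>0$.
Let $\mu=e^{-U}$ be a probability density with $U\in C^2$ and $A:=\nabla^2U/\beta\succeq aI$ for some $a>\frac1r$.
Let $\hat\mu$ be the law of $(\nabla U)^{-1}(\sqrt\beta z)$, where $z\sim\N(0,I)$.
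Then
\begin{align*}
\Big\|\frac{\hat\mu}\mu\,e^{-\Tr\psi_s(A-I)}\Big\|_{L^s(\mu)}\le1.
\end{align*}
\end{lemma}
\begin{proof}
By rescaling $x$ we may assume $\beta=1$.
Then $\hat\mu=(2\pi)^{-n/2}e^{-\|\nabla U\|^2/2}\det A$.
Let $V(z)=\frac s2\|z\|^2-(s-1)U^*(z)$, where $^*$ denotes the Legendre transform.
At $z=\nabla U(x)$ we have $\nabla^2V(z)=sI-(s-1)A(x)^{-1}$.
So $V$ is strongly convex, because $a>\frac{s-1}s$.

It follows that $\xi(x)=\nabla V(\nabla U(x))=s\nabla U(x)-(s-1)x$ is a $C^1$ diffeomorphism of $\R^n$.
Its Jacobian is $I+s(A-I)$, and
\begin{align*}
V^*(\xi(x))=\langle z,\nabla V(z)\rangle-V(z)=\frac s2\|\nabla U(x)\|^2-(s-1)U(x).
\end{align*}
Since $e^{-s\Tr\psi_s(A-I)}=\det(I+s(A-I))/(\det A)^s$, the $s$-th power of the norm in the lemma equals
\begin{align*}
(2\pi)^{-\frac{ns}2}\int e^{-V^*(\xi(x))}\det\big(I+s(A(x)-I)\big)\,dx=(2\pi)^{-\frac{ns}2}\int e^{-V^*}.
\end{align*}
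By construction $\frac1sV+\frac1rU^*=\frac12\|\cdot\|^2$.
Hence for all $\xi,x\in\R^n$,
\begin{align*}
\frac1sV^*(\xi)+\frac1rU(x)\ge\sup_z\Big\{\Big\langle z,\frac\xi s+\frac xr\Big\rangle-\frac{\|z\|^2}2\Big\}=\frac12\Big\|\frac\xi s+\frac xr\Big\|^2.
\end{align*}
The Pr\'ekopa--Leindler inequality gives $(\int e^{-V^*})^{1/s}\le(2\pi)^{n/2}$, which is the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{Lem:First}]
We split the noise variance as $2\epsilon=\frac\epsilon b+\frac{(2b-1)\epsilon}b$.
For $w\in\R^n$, let $\hat\mu_w$ be the law of $T_\epsilon^{-1}(w+\sqrt{(2b-1)\epsilon/b}\,z)$, and let $\chi(w)=\E_{\hat\mu_w}[e^u]$.
Then $e^{u^+(x)}=\E_{\N(x,\frac\epsilon bI)}[\chi]$.

Let $\mu_w=e^{-U}$ be the density proportional to $\nu(x)e^{-\|x-w\|^2/(2\epsilon)}$.
Since $\nabla U=(T_\epsilon-w)/\epsilon$, Lemma~\ref{Lem:PL} applies to $\mu_w$ and $\hat\mu_w$ with $\beta=\frac{2b-1}{b\epsilon}$.
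Its matrix $A$ is the one in Lemma~\ref{Lem:First}.
By H\"older's inequality,
\begin{align}\label{Eq:chi}
\chi(w)^r\le\E_{\mu_w}\big[e^{r(u+\Tr\psi_s(A-I))}\big].
\end{align}
Let $\tau=\epsilon(r-\frac1b)>0$.
A Gaussian integral gives, for all $x,y$,
\begin{align*}
\bigg\|\frac{d\N(x,\frac\epsilon bI)}{d\N(y,\epsilon I)}\bigg\|_{L^s(\N(y,\epsilon I))}=\exp\Big(\frac{\|x-y\|^2}{2\tau}+\frac n2\psi_s(b-1)\Big).
\end{align*}
We apply H\"older's inequality again, take the supremum over $x$, and use~\eqref{Eq:chi}:
\begin{align*}
e^{r(u^+)^\tau(y)}\le e^{\frac{rn}2\psi_s(b-1)}\,\E_{\N(y,\epsilon I)}[\chi^r]\le\E_{w\sim\N(y,\epsilon I)}\E_{\mu_w}\big[e^{r(u+J)}\big].
\end{align*}
If $y\sim\nu$, then $\mu_w$ is the conditional law of $y$ given $w$.
So the right side integrates against $\nu$ to $\E_\nu[e^{r(u+J)}]$.
\end{proof}

\subsection{Proof of Lemma~\ref{Lem:LSI}}

\begin{proof}
For $\eta<\tau$ and all $x,y,z$, we have $\frac{\|z-y\|^2}\tau\le\frac{\|z-x\|^2}{\tau-\eta}+\frac{\|x-y\|^2}\eta$.
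Therefore $u^{\tau-\eta}(x)\le u^\tau(y)+\frac{\|x-y\|^2}{2\eta}$.
For $\eta=\tau$ this holds by the definition of $u^\tau$.
Thus $u^{\tau-\eta}\le Q_\eta u^\tau$, and we apply~\eqref{Eq:BGL} to $v=u^\tau$.
\end{proof}

\section{Proofs for Section~\ref{Sec:Smooth}}\label{Sec:Proof2}

\subsection{Proof of Theorem~\ref{Thm:Smooth}}

We use two known consequences of $\|\nabla^2f\|_\op\le L$.
The first is $\alpha\le L$.
Indeed, the covariance of $\nu$ is at most $\frac1\alpha I$ by LSI, and at least $\frac1LI$ by the Cram\'er--Rao inequality.
The second is the sub-Gaussianity of the score:
\begin{align}\label{Eq:Score}
\E_\nu\big[e^{\|\nabla f\|^2/(4L)}\big]\le2^{n/2}.
\end{align}
To see this, note that $1=\int e^{-f(x-v)}dx\ge e^{-L\|v\|^2/2}\,\E_\nu[e^{\langle v,\nabla f\rangle}]$.
Then multiply by $e^{L\|v\|^2/2}$ and average over $v\sim\N(0,\frac1{2L}I)$.

\begin{proof}[Proof of Theorem~\ref{Thm:Smooth}]
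Take $m=-\ell$ and $q>1$.
We will use only $\epsilon L\le\frac1{16}$ and $q\epsilon L\le\frac1{12}$.
These imply the step size conditions of Theorem~\ref{Thm:Main}.
We follow Section~\ref{Sec:MainProof} and change only the beginning of Step 2.
Let
\begin{align*}
t_0=\frac{L^2}{L^3+nM^2}\le\frac1L,\qquad k_0=\min\{N,\lceil t_0/\epsilon\rceil\}.
\end{align*}
For $1\le k<k_0$, we use Lemma~\ref{Lem:Step}(b) instead of (a), with $\frac1{r_{k+1}}-\frac1{r_k}=\zeta:=20\bar q\epsilon^3L^3/p$.
There are at most $t_0/\epsilon$ such steps.
Together they increase $1/r$ by at most $20\bar q\epsilon^2L^2/p\le\frac1{6pq}$.
Since $\frac14+\frac16+\frac1{50}<\frac12$, all exponents in Step 2 are still at least $r_*$.
As $c\le1$, we have $r_{k+1}-1\ge g_*$.
So the new width is at least $\tau_k+(1-k\epsilon\ell)\epsilon g_*\ge\tau_{k+1}$, as required.

In each of these steps, $W\le\frac{5\bar q\epsilon^3}p(n^2M^2+L^2\|\nabla f\|^2)$ by~\eqref{Eq:rstar}.
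By~\eqref{Eq:Score}, the error is
\begin{align*}
\zeta\log\E_\nu[e^{W/\zeta}]\le\frac{5\bar q\epsilon^3}p\big(n^2M^2+2nL^3\log2\big)\le\frac{7\bar q\epsilon^3nL^2}{p\,t_0}.
\end{align*}
These errors sum to at most $7\bar q\epsilon^2nL^2/p$.

The rest of Step 2 has $p\sum_{k=k_0}^{N-1}w_k\le9\bar q(1+\log\frac N{k_0})$, and $\frac N{k_0}\le\max\{1,\frac{N\epsilon}{t_0}\}\le\frac1{\alpha t_0}$.
We also have $\bar D\le0.27\epsilon^2nL^2$.
Using~\eqref{Eq:Tail}, the last term of~\eqref{Eq:Final} is therefore replaced by
\begin{align*}
\bar q\epsilon^2nL^2\Big[7+0.27\Big(13+9\Big(1+\log\frac1{\alpha t_0}\Big)+77\Big(1+\frac\ell\alpha\Big)\Big)\Big]
\le40q\epsilon^2nL^2\Big(1+\frac\ell\alpha+\log\frac1{\alpha t_0}\Big).
\end{align*}
Since $5\bar q\le6q$ and $10\bar q\le11q$, this proves the theorem for $q>1$.
The case $q=1$ follows as in Step 5, because $q\epsilon L\le\frac1{12}$ for $q$ close to $1$.
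\end{proof}

\subsection{Proof of Theorem~\ref{Thm:Threshold}}

\begin{proof}
Let $b=1-\frac{\epsilon\ell}2>\frac12$ and $p=\frac q{q-1}$.

\medskip\noindent{\em Part (a).}
The condition $q\epsilon\ell<2$ is equivalent to $b>\frac1p$.
Since $2b-1=1-\epsilon\ell$, Lemma~\ref{Lem:First} applies with $m=-\ell$ and $r=p$.
The eigenvalues of $A$ lie in a compact subset of $(\frac1p,\infty)$, so $J\le C_0$ for a constant $C_0\ge0$.
Let $\tau=\epsilon(p-\frac1b)>0$ and $r'=p+\alpha\tau$.
Lemmas~\ref{Lem:First} and~\ref{Lem:LSI} give
\begin{align*}
F(u^+;r',0)\le F(u^+;p,\tau)\le F(u;p,0)+C_0.
\end{align*}
The conjugate exponent of $r'$ is less than $q$.
So H\"older's inequality and~\eqref{Eq:RenyiDual} give
\begin{align*}
R_{q,\nu}(\rho_{k+1})\le\frac p{r'}R_{q,\nu}(\rho_k)+pC_0.
\end{align*}
We iterate this with $\gamma=p/r'<1$.

\medskip\noindent{\em Part (b).}
We have $(q-1)b-qb^2=b(\frac{q\epsilon\ell}2-1)>0$.
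So we can fix $a>2$ with
\begin{align*}
\kappa:=(q-1)\Big(b-\frac2a\Big)-qb^2>0.
\end{align*}
Define a continuous odd staircase $S_0$ as follows.
Let $S_0(x)=x$ on $[0,1]$.
For each integer $i\ge1$, let $S_0$ be affine on $[a^{i-1},2a^{i-1}]$ and equal to $a^i$ on $[2a^{i-1},a^i]$.
Then $0\le S_0'\le a$ almost everywhere, and $S_0(x)\ge x$ for $x\ge0$.
Let $S$ be the convolution of $S_0$ with a smooth probability density supported on $[-1,1]$.
Then $|S-S_0|\le a$, $0\le S'\le a$, and $S''$ is bounded.

Define $f$, up to normalization, by
\begin{align*}
f'(x)=\frac{S(x)}\epsilon-\ell x.
\end{align*}
Then $f''\ge-\ell$, and $f'',f'''$ are bounded.
Moreover $xf'(x)\ge(\frac1\epsilon-\ell)x^2-\frac a\epsilon|x|$.
A theorem of Cattiaux, Guillin and Wu~\cite{CGW10} states that $e^{-f}$ satisfies LSI if $\nabla^2f$ is bounded below and $\langle x,\nabla f(x)\rangle\ge c_0\|x\|^2$ outside a ball, for some $c_0>0$.
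Hence $\nu$ satisfies LSI.

Fix $\rho_0$ and $k\ge1$.
Let $X=a^i$ with $i\to\infty$.
Uniformly over $x\in[X-1,X]$,
\begin{align*}
T_\epsilon(x)=(1-\epsilon\ell)x+S(x)=2bX+O(1).
\end{align*}
Since $S_0\ge0$ on $[0,X]$ and $S_0=X$ on $[2X/a,X]$, we also have
\begin{align*}
f(x)\ge\Big(1-\frac2a\Big)\frac{X^2}\epsilon-\frac{\ell X^2}2-O(X)=\Big(b-\frac2a\Big)\frac{X^2}\epsilon-O(X).
\end{align*}
The law $\rho_{k-1}$ gives positive mass to some bounded interval, and $T_\epsilon'\ge1-\epsilon\ell$.
Therefore
\begin{align*}
\rho_k(x)=\frac{T_\epsilon'(x)}{\sqrt{4\pi\epsilon}}\int e^{-\frac{(T_\epsilon(x)-y)^2}{4\epsilon}}\rho_{k-1}(dy)\ge\exp\Big(-\frac{b^2X^2}\epsilon-O(X)\Big).
\end{align*}
It follows that $\int_{X-1}^X\rho_k^q\,\nu^{1-q}\,dx\ge\exp(\kappa X^2/\epsilon-O(X))\to\infty$.
So $R_{q,\nu}(\rho_k)=\infty$.
\end{proof}

\section{Discussion}\label{Sec:Disc}

The two signs of curvature play different roles for PLA.
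Negative curvature limits the step size and the R\'enyi order, with the exact threshold $q\epsilon\ell=2$ for finite bias.
Large positive curvature affects only the size of the bias, through an average under the target.

Several questions remain.
We do not know whether the factor $\log\frac1{\alpha\epsilon}$ in Theorem~\ref{Thm:Main} can be removed in general.
We have not proved lower bounds for the factor $\ell/\alpha$, or for the dependence on $L/\alpha$ in Corollary~\ref{Cor:Infty}.
Theorem~\ref{Thm:Threshold} leaves the endpoint $q\epsilon\ell=2$ open.
Lemmas~\ref{Lem:Step} and~\ref{Lem:First} use no isoperimetry, so they may also be useful under a Poincar\'e inequality.
Finally, we assumed exact proximal steps, and it would be valuable to know how accurate a solver must be to retain the guarantees at large orders.

\end{document}
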